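# Soft Labels Make Diffusive Classification Optimal for Learning Mode Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dependent energy-based models trained by score matching can give wrong weights to separated modes. Diffusive classification (DiffCLF) and conditional time score matching (CtSM) are two inexpensive supplements to score matching. We ask how strong a signal about mode weights *any* loss can extract per evaluation point, and we find the answer with its constant. Consider a mode of dimension $k$ in $\mathbb R^d$ whose log-weight drifts at rate $\theta$ across small noise levels. The gradient signal-to-noise ratio is asymptotically $2\theta^2/(d-k)$ for DiffCLF and $2\theta^2/k$ for CtSM. We prove that no loss using $o(\min(k,d-k))$ points per term can guarantee more than the **sum** of these two numbers per point, even with scores, Hessian-vector products or adaptive sampling. DiffCLF attains the sum once its one-hot labels are replaced by the posterior of the noise level given the clean sample. This change preserves the population objective, adds no network evaluation, needs no knowledge of $k$, and divides the gradient variance by $d/k$. We extend the additive law to other noising paths and prove variance bounds for arbitrary data.

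## 1 Introduction

Energy-based versions of diffusion models (DMs) and stochastic interpolants (SIs) attach an unnormalized density to every noise level. Composition and Monte Carlo correction use the values of this density, so separated modes must carry the right weights. The score at such a level says almost nothing about these weights (Wenliang & Kanagawa, 2021). Learned energies are indeed observed to shift mass between modes from one level to the next (Grenioux & Noble, 2026).

Several losses have been proposed to supplement denoising score matching (DSM). DiffCLF classifies noise levels (OuYang et al., 2026). CtSM regresses the time derivative of the log-density (Yu et al., 2025; Guth et al., 2025). Others penalize Fokker–Planck residuals or contrast points in space and time (Plainer et al., 2025; Yu et al., 2026).

OuYang et al. (2026, Appendix B.1) compare such methods by their number of evaluations and by a yes-or-no property, being "mode-weight aware". What matters in training is how far the signal rises above the gradient noise. This suggests a question that, to our knowledge, has not been studied: *for a given number of evaluations, how aware of mode weights can a loss be, and which loss is best?*

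**Our contributions.**

- We compute the signal of DiffCLF and CtSM on manifold modes. The first is governed by the codimension and the second by the dimension.
- We prove a Cramér–Rao-type bound for all black-box losses. It equals the sum of the two signals.
- We show that DiffCLF with soft labels attains the bound. With hard labels, no number of classes, time sampler or Bregman divergence does.
- We extend the additive law to finitely many classes and general paths. For data of low complexity, we show that soft labels remove the ambient dimension from the variance.

## 2 Preliminary

### 2.1 General framework

Let $\xi$ be the clean sample: a point $X$ for a DM, or a pair $(X_0,X_1)$ for an SI. A level $u$ is drawn independently from a law $\rho$, uniform on $N$ points or on an interval. The noisy sample is
$$Y=X_u+\gamma(u)Z,\qquad Z\sim\mathcal N(0,I_d),$$
where $X_u$ is a known function of $\xi$ and $u$. We write $p_u(y\mid\xi)$ for the Gaussian conditional density and $p_u(y)$ for the marginal.

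An unnormalized model $q^\theta_u(y)$ defines the classifier
$$\pi^\theta(u\mid y)=q_u^\theta(y)\Big/\int q_{u'}^\theta(y)\,\rho(\mathrm du').$$
One term of DiffCLF and one term of CtSM are
$$\ell_{\rm clf}=-\log\pi^\theta(u\mid Y),\qquad \ell_{\rm CtSM}=\tfrac12\big(\partial_u\log q_u^\theta(Y)-\partial_u\log p_u(Y\mid\xi)\big)^2 .$$
Unless stated otherwise, we use variance-exploding noising with log-uniform levels:
$$Y=X+\sqrt t\,Z,\qquad t=\tau e^u,\qquad u\sim U[0,L]. \tag{1}$$

### 2.2 What can a loss see of a mode weight?

As in OuYang et al. (2026, Appendix C), we treat the modes as separated over the levels considered. Each $Y$ then belongs to one mode, and both losses split into sums over modes. We therefore study one mode, and $p_u$ now denotes its noised law.

A model with the right shape on this mode is $q_u=e^{a(u)}p_u$, where $a(u)$ is the error in the log-weight. DSM does not depend on $a$. DiffCLF and CtSM are both unchanged when a constant is added to $a$. That constant is fixed at higher noise, where the modes merge. The task of the extra loss is to stop $a$ from *drifting* as the noise decreases. The basic test is
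$$q_u^\theta=e^{\theta u}p_u,\qquad\theta\ne0, \tag{2}$$
whose weight changes by a factor $e^{|\theta|L}$ across the range.

Let $G$ be the derivative in $\theta$ of one term of a loss. Its signal-to-noise ratio is
$$\operatorname{SNR}(G)=\frac{(\mathbb EG)^2}{\mathbb EG^2}\quad\text{if }\theta\,\mathbb EG>0\text{ and }\mathbb EG^2<\infty,$$
and zero otherwise. A batch needs about $1/\operatorname{SNR}$ independent terms before its mean gradient exceeds its standard deviation.

Throughout, $c=d-k$ is the codimension and $\psi$ is the digamma function. We also use
$$v=\mathbb E\operatorname{Var}(u\mid Y),\qquad v_0=\mathbb E\operatorname{Var}(u\mid\xi,Y).$$

## 3 Learning mode weights via soft classification

During training, the clean sample is available and the posterior of the level given $(\xi,Y)$ is explicit. We use it as the label:
$$\ell_{\rm soft}=-\int\pi(u'\mid\xi,Y)\log\pi^\theta(u'\mid Y)\,\rho(\mathrm du'),\qquad \pi(u'\mid\xi,y)\propto p_{u'}(y\mid\xi). \tag{3}$$
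This is the Rao–Blackwellized cross-entropy of Stoye et al. (2018), applied to noise levels. The first proposition is standard and fixes notation.

**Proposition 3.1 (Same objective, less noise).** *For every model, $\ell_{\rm soft}=\mathbb E[\ell_{\rm clf}\mid\xi,Y]$. Suppose that $q^{\theta^\star}=p$, that $\phi=\nabla_\theta\log q^{\theta^\star}_u(Y)$ is square integrable, and that $\nabla_\theta$ commutes with integration against $\rho$. Put*
$$\mathcal I=\mathbb E\operatorname{Cov}(\phi\mid Y),\qquad \mathcal I_0=\mathbb E\operatorname{Cov}(\phi\mid\xi,Y).$$
*At $\theta^\star$, the hard-label gradient has covariance $\mathcal I$ and the soft-label gradient has covariance $\mathcal I-\mathcal I_0$.*

In particular, the population identifiability results for DiffCLF with DSM apply to (3) unchanged.

**An additive law.** Call the law $\mu$ of $X$ a *$k$-dimensional mode*, for $1\le k<d$, if two conditions hold:

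- It has a continuous positive density on a $k$-dimensional $C^1$ submanifold $\mathcal M$ without boundary that is closed in $\mathbb R^d$.
- There is a constant $C$ such that every ball of radius $r$ has mass at most $Cr^k$.

Examples are spheres and degenerate Gaussians. In (2), we also allow $p_u$ to be replaced by the *tube approximation* $t^{-c/2}\exp(-\operatorname{dist}(y,\mathcal M)^2/2t)$.

**Proposition 3.2 (Additive law).** *Consider a $k$-dimensional mode and either version of (2), with $\theta<c/2$. Let $\tau\to0$ and then $L\to\infty$. The means and variances of the three gradients converge to the values below, where $\delta=\psi(c/2)-\psi(c/2-\theta)$. The last column is the asymptotic form of the limiting SNR as $k,c\to\infty$ with $\theta$ fixed.*

| Loss | Mean | Variance | SNR |
|---|---|---|---|
| DiffCLF | $\delta$ | $\psi'(c/2)$ | $2\theta^2/c$ |
| CtSM | $\theta$ | $k/2$ | $2\theta^2/k$ |
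| Soft labels | $\delta$ | $\psi'(c/2)-\psi'(d/2)$ | $2\theta^2(1/c+1/k)$ |

The proof shows that DiffCLF reads the squared length of the normal part of the noise. CtSM reads that of the tangential part, and soft labels read their ratio.

Neither existing loss dominates the other. DiffCLF is better on nearly full-dimensional modes, and CtSM is better on thin ones. For $d=3072$ and $k=30$, hard labels need about one hundred times as many samples as soft labels. A weighted sum of DiffCLF and CtSM can also reach the last row, but its weight must be about $2/k$, so it has to be tuned to each mode.

**No loss does better.** An *$(n,m)$-probe* is a randomized algorithm that draws $n\ge1$ clean samples, makes $m$ adaptive queries to the model, and outputs a real number $G$. A query at $y$ returns $\log q_t(y)$ and $\nabla\log q_t(y)$ at *all* noise levels and parameter values. A Hessian-vector product at a queried point counts as one more query.

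The gradients above are $(1,1)$-probes. The definition also covers Langevin-based likelihood gradients, stochastic Fokker–Planck residuals and spatiotemporal contrasts.

Fix an integer $j\ge1$, and let $P$ be a uniformly random orthogonal projection. Consider two families of problems, in which the mode has true dimension $k'\in\{k-j,k+j\}$.

- **Spheres.** $P$ has rank $k'+1$, and $X$ is uniform on the unit sphere $\mathcal M$ of its range. The model is $q_t(y)=t^{-\alpha}\exp(-\operatorname{dist}(y,\mathcal M)^2/2t)$.
- **Gaussians.** $P$ has rank $k'$, and $X\sim\mathcal N(0,P)$. The model is $q_t(y)=t^{-\alpha}(1+t)^{\alpha-d/2}\exp(-\frac12y^\top(P+tI)^{-1}y)$, whose score is exact at every level.

The correct parameter is $\alpha=(d-k')/2$, and the current one is $\alpha=c/2$. The small-noise drift is therefore $\theta=(k-k')/2=\pm j/2$. Write $\operatorname{SNR}_\pm$ for the two cases, with expectations that include the average over $P$. For a rotation-equivariant loss, this average changes nothing.

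**Proposition 3.3 (Optimality).** *Let $s=n+m+j<\min(k,c)$. On spheres, every $(n,m)$-probe satisfies*
$$\min_\pm\operatorname{SNR}_\pm(G)\le\theta^2\left[\frac{2m}{k-s}+\frac{2m}{c-s}+\frac{n(n-1)}{(k-s)^2}\right]. \tag{4}$$
*On Gaussians, the same bound holds with the last term replaced by $2n/(k-s)$.*

For fixed $j$ and $n\le m=o(\min(k,c))$, the right side of (4) is $(2+o(1))\,m\theta^2(1/k+1/c)$. By Proposition 3.2, an average of $m$ independent soft-label terms attains this value in both cases. Hence

$$\boxed{\ \text{best guaranteed SNR per point}\ \sim\ \frac{2\theta^2}{k}+\frac{2\theta^2}{d-k}\ }$$

Some restriction on $m$ is necessary, since $d$ queries reveal $P$.

The term $1/k$ cannot be recovered by tuning hard-label classification.

**Proposition 3.4 (The limit of hard labels).** *Take either family above, with $j<c-1$. Draw $m$ noised points with independent noises. Their levels and class sets may be chosen in any way that is independent of the data and the noises. Let $G$ be any function of these choices and of the differences between class logits at each point, taken in the limit $\tau\to0$. Then*
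$$\min_\pm\operatorname{SNR}_\pm(G)\le \frac{2m\theta^2}{c-j-1}.$$

This covers every $N$, batches with one point per level, shared clean samples, and the Bregman variants of OuYang et al. (2026, Appendix E).

**Finitely many classes and general paths.** At a level $u_0$, define the Fisher informations
$$J=\mathbb E(\partial_u\log p_u(Y))^2,\qquad J_0=\mathbb E(\partial_u\log p_u(Y\mid\xi))^2.$$

**Proposition 3.5 (General paths – Informal).** *Consider any DM or SI whose level likelihoods are locally asymptotically normal, with $J/J_0\to\beta\in(0,1)$. Use $N$ classes in a window of width $\sqrt{N/J_0}$. As $d\to\infty$ and then $N\to\infty$,*
$$\operatorname{SNR}_{\rm clf}\sim\frac{\theta^2}{J},\qquad\operatorname{SNR}_{\rm CtSM}\sim\frac{\theta^2}{J_0-J},\qquad \operatorname{SNR}_{\rm soft}\sim\frac{\theta^2}{J}+\frac{\theta^2}{J_0-J}.$$

The formal statement is in Appendix B.5. The small-noise limit of Proposition 3.2 has $J=c/2$ and $J_0=d/2$. Thus, when $k/d$ has a limit in $(0,1)$, any fixed fraction below one of the optimum is reached with $N$ independent of $d$.

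**Arbitrary data.** We now drop the manifold assumption, the small-noise limit and the linearity of the drift. In (1), fix $L$, and let $\tau$ and the law of $X$ be arbitrary. Fit $q_u=e^{a(u)}p_u$, where $a$ lies in the span of bounded functions $\phi_1(u)=u,\phi_2,\dots,\phi_r$. These are assumed linearly independent modulo constants in $L^2(\rho)$.

Define the *mean drift*
$$\bar a=\mathbb E\operatorname{Cov}(a(u),u\mid X,Y)/v_0 .$$
It is a weighted average of the difference quotients of $a$, with weights that do not depend on the data. It equals the slope when $a$ is linear. Let $V_{\rm clf}$ and $V_{\rm soft}$ be the asymptotic variances of the fitted $\bar a$ when each loss is minimized on i.i.d. samples.

**Proposition 3.6 (Distribution-free bounds).** *Always $V_{\rm soft}\le V_{\rm clf}(1-v_0V_{\rm clf})$. As $d\to\infty$, the following hold uniformly in the data, $\tau$ and the features.*

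1. *$V_{\rm soft}\le(1+o(1))\,d/8$.*
2. *If $X$ lies in an affine subspace of dimension $k\le d/2$, then*
$$V_{\rm soft}\le(1+o(1))\frac{k(d-k)}{2d},\qquad V_{\rm clf}\ge(1-o(1))\frac{d-k}{2}.$$
3. *Let $w=\mathbb E\sup_e\langle Z,e\rangle$, where $e$ ranges over the unit vectors $(x'-x)/\|x'-x\|$ joining distinct points of the support. Then $V_{\rm soft}\le C_L(1+w)^4$. If $w^4=o(d)$, then $V_{\rm clf}\ge(1-o(1))\,d/2$.*

Here $1/V$ plays the role of $\operatorname{SNR}/\theta^2$, and $8/d$ is the optimal value above at $k=d/2$. For data on $K\geq2$ points, $w\le2\sqrt{\log K}$. The soft-label variance is then $O(\log^2K)$ in every ambient dimension.

**Computational cost.** The soft label is the softmax of the $N$ numbers
$$-\frac{\|Y-X_{u_i}\|^2}{2\gamma(u_i)^2}-d\log\gamma(u_i).$$
It needs no network evaluation. The model logits are those already computed by DiffCLF.

## 4 Connection to other works

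### 4.1 Statistical analyses of energy training

**Guarantees for a given loss.** OuYang et al. (2026) derive the asymptotic covariance of DiffCLF with DSM. Yu et al. (2026) do so for spatiotemporal noise-contrastive estimation and choose the perturbation kernel heuristically. Qin & Risteski (2024) prove polynomial efficiency bounds for an annealed score matching loss on Gaussian mixtures. These works analyze specified losses. Proposition 3.3 bounds all of them at once in the mode-weight direction, and (3) attains the bound.

**Scores and weights.** Dennehy et al. (2026) show that scores at intermediate noise levels are sensitive to mixture weights. Our question is complementary: it concerns energies whose scores are already right and whose weights drift between levels.

**Inferring the noise level.** In high codimension, a single noisy point nearly determines its level (Kadkhodaie et al., 2026; Sahraee-Ardakan et al., 2026). This is what makes hard labels inefficient, since their signal is proportional to the small posterior variance $v$.

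### 4.2 Connection to the tools used

**Soft labels.** Stoye et al. (2018) introduced labels computed from a tractable joint likelihood for simulation-based inference. They also noted the multi-class extension. Our contribution is the additive law, the optimality of these labels and the bounds of Proposition 3.6.

**Trace and rank estimation.** Wimmer et al. (2014) find the optimal linear nonadaptive trace estimator, and give adaptive lower bounds up to constants. Swartworth & Woodruff (2023) prove a lower bound for estimating the rank of a random projection. Our proof uses the conditional-invariance argument familiar from Braverman et al. (2020), and keeps the exact law of the responses to obtain the sharp constant. Lemma A.2 is a Hellinger form of the two-point bound of Chapman & Robbins (1951).

## 5 Conclusion

On a $k$-dimensional mode, the best signal that a loss can guarantee for weight drift is the sum of the signals of DiffCLF and CtSM. Changing the labels of DiffCLF attains it.

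The sharp optimality statement concerns small noise and large dimension and codimension. It counts evaluation points, each of which costs $N$ network evaluations. Our analysis isolates weight errors from shape errors, and we ran no experiments. The gain when a neural network learns both together remains to be measured.

# Appendix

**Outline of Appendix.** Appendix A contains three lemmata, on posterior means, two-point bounds and adaptive queries. Appendix B proves the propositions in order.

## A Lemmata

If $\Gamma_a\sim\mathrm{Gamma}(a,1)$, then $T_a=-\log\Gamma_a$ has density proportional to $\exp(-ax-e^{-x})$, mean $-\psi(a)$ and variance $\psi'(a)$. Comparing the series $\psi'(x)=\sum_{l\ge0}(x+l)^{-2}$ and its derivative with integrals gives, for $x>1/2$,
$$\frac1x\le\psi'(x)\le\frac1{x-1/2},\qquad \frac1{x^2}\le-\psi''(x)\le\frac1{(x-1/2)^2}. \tag{5}$$

Let $M_{a,L}(x)$ be the mean of the density proportional to $\exp(-au-e^{x-u})$ on $[0,L]$. This density is the law of $x+T_a$ conditioned to lie in $[0,L]$.

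**Lemma A.1.** *The function $M_{a,L}$ is nondecreasing and 1-Lipschitz. Let $u=L\upsilon$ with $\upsilon\sim U(0,1)$, and let $\zeta\in L^2$. As $L\to\infty$,*
$$M_{a,L}(u+\zeta)-u\to\zeta-\psi(a)\quad\text{in }L^2.$$

*Proof.* For $x'>x$, the ratio of the two densities is proportional to $\exp(-(e^{x'}-e^x)e^{-u})$, which increases in $u$. So $M_{a,L}$ is nondecreasing. Moreover,
$$M_{a,L}(x)-x=\mathbb E[T_a\mid -x\le T_a\le L-x]$$
is nonincreasing in $x$, since a conditional mean over an interval is monotone in both endpoints. This proves the first claim.

The display also gives almost sure convergence in the second claim. For $L\ge2$, the interval $[-u,L-u]$ contains $[0,1]$ or $[-1,0]$. Its probability under $T_a$ is thus bounded below, so $|M_{a,L}(u)-u|\le C_a$. By the Lipschitz property, $|M_{a,L}(u+\zeta)-u|\le C_a+|\zeta|$. Dominated convergence finishes the proof. ∎

**Lemma A.2.** *Let $Q_+$ and $Q_-$ belong to a one-parameter exponential family with log-partition function $\Lambda$, and let their natural parameters differ by $2|\theta|$. Let $G$ be a randomized function of the observation. Define $\operatorname{SNR}_\pm(G)$ under $Q_\pm$, with required sign $\pm$. Then*
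$$\min_\pm\operatorname{SNR}_\pm(G)\le\theta^2\sup\Lambda'',$$
*where the supremum is over the interval between the two parameters.*

*Proof.* Include the randomization in the observation. Suppose that both ratios are at least $\eta>0$, and put $\sigma_\pm=(\mathbb E_\pm G^2)^{1/2}$. With $H=\|\sqrt{Q_+}-\sqrt{Q_-}\|_2$, Cauchy–Schwarz gives
$$\sqrt\eta\,(\sigma_++\sigma_-)\le\mathbb E_+G-\mathbb E_-G=\int G\big(\sqrt{Q_+}+\sqrt{Q_-}\big)\big(\sqrt{Q_+}-\sqrt{Q_-}\big)\le(\sigma_++\sigma_-)H.$$
Let $\lambda_0$ be the midpoint of the parameters, and put $\Delta=\Lambda(\lambda_0+\theta)+\Lambda(\lambda_0-\theta)-2\Lambda(\lambda_0)$. Then
$$\eta\le H^2=2-2e^{-\Delta/2}\le\Delta\le\theta^2\sup\Lambda''. \qquad∎$$

**Lemma A.3.** *Let $P$ be a uniformly random projection of rank $r$, with $r>n+m$ and $d-r>m$. An algorithm receives $n$ independent uniform points on the unit sphere of its range, followed by $m$ adaptively chosen products $Py$. Everything it sees can be generated, by a randomization that does not depend on $r$, from the independent variables*
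$$D_i\sim\mathrm{Beta}\Big(\frac{r-i}2,\frac i2\Big)\quad(1\le i<n),\qquad R_i\sim\mathrm{Beta}\Big(\frac{r-n-i}2,\frac{d-r-i}2\Big)\quad(0\le i<m).$$
*For samples from $\mathcal N(0,P)$, the same holds with $D_i\sim\chi^2_{r-i}$ for $0\le i<n$.*

*Proof.* We maintain a known $P$-invariant subspace $\mathcal E$ on which $P$ is known. The inductive claim is that, given the past, $P|_{\mathcal E^\perp}$ is uniform among projections of the remaining rank. Initially $\mathcal E=\{0\}$.

*Samples.* After $i$ samples, $\mathcal E$ is their span. The next spherical sample is
$$\sqrt{1-D_i}\,e+\sqrt{D_i}\,\omega,$$
with $D_0=1$. Here $e$ is a uniform unit vector of $\mathcal E$, $\omega$ is a uniform unit vector in the range of $P|_{\mathcal E^\perp}$, and $D_i$ has the stated law. The three are independent. After averaging over $P$, the vector $\omega$ is uniform in $\mathcal E^\perp$.

Given these variables, the law of $P$ is invariant under the orthogonal maps that fix $\mathcal E$ pointwise and fix $\omega$. Adding $\omega$ to $\mathcal E$ therefore preserves the claim. A Gaussian sample is instead a standard Gaussian vector of $\mathcal E$ plus $\sqrt{D_i}\,\omega$, and the same argument applies.

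*Queries.* Since $P$ is known on $\mathcal E$, it suffices to answer a unit query $z\in\mathcal E^\perp$. If the original query lies in $\mathcal E$, we answer an arbitrary such $z$ in addition. At query $i$, the remaining rank is $r-n-i$ and the remaining nullity is $d-r-i$. Hence $R_i=\|Pz\|^2$ has the stated law, whatever the past. Since $\langle z,Pz\rangle=R_i$,
$$Pz=R_iz+\sqrt{R_i(1-R_i)}\,\omega .$$
By invariance, $\omega$ is a uniform unit vector of $\mathcal E^\perp\cap z^\perp$, independent of $R_i$.

The plane spanned by $z$ and $\omega$ is also spanned by $Pz$ and $z-Pz$. It is thus $P$-invariant, and $P$ is known and has rank one on it. The conditional law of $P$ on the remaining orthogonal complement is invariant under the orthogonal group of that complement. Adding the plane to $\mathcal E$ preserves the claim.

Only the laws of the $D_i$ and $R_i$ involve $r$. ∎

## B Proofs of propositions

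### B.1 Proof of Proposition 3.1

By Bayes' rule, $\pi(\cdot\mid\xi,Y)\rho$ is the conditional law of $u$ given $(\xi,Y)$. This gives the first claim. At $\theta^\star$, the model classifier is the true posterior, so
$$\nabla\ell_{\rm clf}=\mathbb E[\phi\mid Y]-\phi,\qquad\nabla\ell_{\rm soft}=\mathbb E[\phi\mid Y]-\mathbb E[\phi\mid\xi,Y].$$
Apply the law of total covariance conditionally on $Y$. ∎

### B.2 Proof of Proposition 3.2

Write the model as $e^{\theta u}\tilde p_u$, where $\tilde p_u$ is the exact density or the tube approximation. Let $m_\theta(Y)$ be the mean level under its classifier. Differentiation gives
$$G_{\rm clf}=m_\theta(Y)-u,\qquad G_{\rm soft}=m_\theta(Y)-\mathbb E[u\mid X,Y], \tag{6}$$
$$G_{\rm CtSM}=\theta+\partial_u\log\tilde p_u(Y)-\tfrac12(\|Z\|^2-d).$$
Let $\Pi$ project onto the tangent space of $\mathcal M$ at $X$, and put
$$A=\tfrac12\|Z-\Pi Z\|^2,\qquad B=\tfrac12\|\Pi Z\|^2 .$$
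These are independent Gamma variables of shapes $c/2$ and $k/2$, independent of $(X,u)$.

**Step 1 (small noise).** Fix $(X,Z,u)$. We claim that, as $\tau\to0$ and uniformly in $u'\in[0,L]$,
$$\partial_{u'}\log\tilde p_{u'}(Y)\to-c/2+Ae^{u-u'}. \tag{7}$$
Near $X$, the manifold is a $C^1$ graph over its tangent space, with zero derivative at $X$. Hence $\operatorname{dist}(Y,\mathcal M)^2/2t\to A$. This proves (7) for the tube approximation.

For the exact density, put $t'=\tau e^{u'}$. Then
$$\partial_{u'}\log p_{u'}(Y)=-\frac d2+\frac{\int\frac{\|Y-x\|^2}{2t'}\,e^{-\|Y-x\|^2/2t'}\mu(\mathrm dx)}{\int e^{-\|Y-x\|^2/2t'}\mu(\mathrm dx)}.$$
Substitute $x=X+\sqrt\tau h$ and multiply $\mu$ by $\tau^{-k/2}$. The rescaled measures converge vaguely to a positive multiple of Lebesgue measure on the tangent space. They give mass at most $CR^k$ to balls of radius $R$. The integrands, indexed by $u'$, are equicontinuous and have uniform Gaussian tails. So the ratio converges uniformly to its value on the tangent space, which is $Ae^{u-u'}+k/2$. This proves (7).

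Integrating (7) shows that
$$m_\theta(Y)\to M_{c/2-\theta,L}(u+\log A).$$
For every $\tau$, we have exactly $\mathbb E[u\mid X,Y]=M_{d/2,L}(u+\log(A+B))$. All these means lie in $[0,L]$, so the convergence holds in $L^2$.

By (7) at $u'=u$, we also have $G_{\rm CtSM}\to\theta+k/2-B$. This convergence holds in $L^2$ because the gradients are bounded in $L^4$. Indeed, $\operatorname{dist}(Y,\mathcal M)^2/2t\le A+B$ in the tube case. In the exact case, $\partial_u\log p_u(Y)=\mathbb E[A+B-d/2\mid Y,u]$.

**Step 2 (long range).** By Lemma A.1, as $L\to\infty$,
$$G_{\rm clf}\to\log A-\psi(c/2-\theta),\qquad G_{\rm soft}\to\log\frac A{A+B}-\psi(c/2-\theta)+\psi(d/2)$$
in $L^2$. Both limits have mean $\delta$. The ratio $A/(A+B)$ is independent of $A+B$, so its logarithm has variance $\psi'(c/2)-\psi'(d/2)$. The other two variances are $\operatorname{Var}\log A=\psi'(c/2)$ and $\operatorname{Var}B=k/2$.

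Finally, (5) gives, as $c\to\infty$,
$$\delta\sim\frac{2\theta}c,\qquad\psi'(c/2)\sim\frac2c,\qquad\psi'(c/2)-\psi'(d/2)\sim\frac{2k}{cd}. \tag{8}$$
In each row, the squared mean is negligible relative to the variance as $k,c\to\infty$. The last column follows, using $d/(kc)=1/k+1/c$. ∎

### B.3 Proof of Proposition 3.3

For spheres,
$$\operatorname{dist}(y,\mathcal M)^2=\|y\|^2-2\|Py\|+1.$$
For Gaussians, $(P+tI)^{-1}=t^{-1}(I-P)+(1+t)^{-1}P$. In both cases, the energy and score at $y$, for all $t$ and $\alpha$, are functions of $(y,Py)$ that do not involve the rank. A Hessian-vector product in direction $z$ needs only $Pz$ in addition. So each query can be answered with one product by $P$, and Lemma A.3 applies.

Put $\lambda=r/2$. For spheres, the variables of Lemma A.3 form an exponential family with natural parameter $\lambda$. Up to a constant, its log-partition function is
$$\Lambda(\lambda)=\sum_{i=1}^{n-1}\log\frac{\Gamma(\lambda-i/2)}{\Gamma(\lambda)}+\sum_{i=0}^{m-1}\left[\log\Gamma\Big(\lambda-\frac{n+i}2\Big)+\log\Gamma\Big(\frac{d-i}2-\lambda\Big)\right].$$
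The two cases have $2\lambda=k+1\mp j$, so their parameters differ by $j=2|\theta|$. Between them, (5) yields
$$\psi'\Big(\lambda-\frac{n+i}2\Big)\le\frac2{k-s},\qquad\psi'\Big(\frac{d-i}2-\lambda\Big)\le\frac2{c-s}\qquad(0\le i<m),$$
$$\psi'(\lambda-i/2)-\psi'(\lambda)\le\frac{2i}{(k-s)^2}\qquad(1\le i<n).$$
Summing bounds $\Lambda''$ by the bracket in (4). Lemma A.2 then proves (4).

For Gaussians, $2\lambda=k\mp j$, and the two bounds for the query terms still hold. Up to an affine function, the first sum becomes $\sum_{i=0}^{n-1}\log\Gamma(\lambda-i/2)$. Its second derivative is at most $2n/(k-s)$. ∎

### B.4 Proof of Proposition 3.4

At $\alpha=c/2$, the limiting logit of class $u'$ at the $i$-th point is
$$-cu'/2-A_ie^{u_i-u'},$$
up to a term independent of $u'$. This follows from Step 1 of Appendix B.2 for spheres, and directly from the formula for Gaussians. The expression is the same in both cases $k'=k\mp j$.

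Given the clean samples, the orientation and the levels, the $A_i$ are independent Gamma variables of shape $\lambda=(c\pm j)/2$. They form an exponential family with $\Lambda(\lambda)=m\log\Gamma(\lambda)$. By (5), $\Lambda''\le2m/(c-j-1)$ between the two parameters. Apply Lemma A.2. ∎

### B.5 Proof of Proposition 3.5

**Proposition 3.5 (Formal).** *Consider a sequence of problems indexed by $d$, with model (2) and fixed $\theta\ne0$. Assume that, at $u_0$,*

- *$\partial_u\log p_u(Y)=\mathbb E[\partial_u\log p_u(Y\mid\xi)\mid Y]$, $J_0\to\infty$, and $J/J_0\to\beta\in(0,1)$;*
- *for each fixed $h$,*
$$\log\frac{p_{u_0+h/\sqrt{J_0}}(Y)}{p_{u_0}(Y)}=hS_d-\frac{\beta h^2}2+o_{\mathbb P}(1),\qquad S_d\Rightarrow\mathcal N(0,\beta);$$
- *an expansion of the same form holds for $p_u(Y\mid\xi)$, with $1$ in place of $\beta$.*

*Let $\rho$ be uniform on the points $u_0+h_i/\sqrt{J_0}$, where $h_i=i/\sqrt N$ for $1\le i\le N$. Evaluate CtSM at $u_0$. As $d\to\infty$ and then $N\to\infty$, the quantity $J_0\operatorname{SNR}/\theta^2$ tends to $1/\beta$ for DiffCLF, to $1/(1-\beta)$ for CtSM, and to their sum for soft labels.*

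The expansions hold for data made of i.i.d. blocks of fixed size, whenever the one-block families are differentiable in quadratic mean (van der Vaart, 1998, Theorem 7.2). They also hold for the Gamma scale families $Ae^u$ and $(Ae^u,Be^u)$ arising in Appendix B.2, to which the same proof applies.

*Proof.* The CtSM gradient is $\theta$ plus a centered variable of variance $J_0-J$. This gives its limit.

For classification, put $b(Y)=m_\theta(Y)-m_0(Y)$. Formula (6) holds with $\xi$ in place of $X$. By the law of total variance,
$$\mathbb EG_{\rm clf}=\mathbb EG_{\rm soft}=\mathbb Eb,\qquad\mathbb EG_{\rm clf}^2=\mathbb Eb^2+v,\qquad\mathbb EG_{\rm soft}^2=\mathbb Eb^2+v-v_0 .$$
The derivative of $m_\theta$ in $\theta$ is the variance of the tilted posterior. If the window has width $\Delta$, tilting changes posterior densities, and hence variances, by a factor between $e^{-|\theta|\Delta}$ and $e^{|\theta|\Delta}$. For fixed $N$, we have $\Delta=O(J_0^{-1/2})$. Thus
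$$\mathbb Eb=(1+o(1))\theta v,\qquad\mathbb Eb^2=O(J_0^{-2}).$$

Let $l_i$ be the likelihood ratio of the $i$-th level to $u_0$. Then $J_0v=\mathbb E_{u_0}\Phi(l_1,\dots,l_N)$, where
$$\Phi(l)=\min_x\frac1N\sum_il_i(h_i-x)^2 .$$
The function $\Phi$ is continuous and at most $C_N\sum_il_i$. The $l_i$ converge jointly in law to Gaussian likelihood ratios. They and their limits are nonnegative with mean one, so they are uniformly integrable.

Consequently, $J_0v\to\mathcal R_N(\beta)$. Here $\mathcal R_N(\beta)$ is the minimum mean square error for estimating a uniform element $h$ of $\{h_i\}$ from $h+\mathcal N(0,1/\beta)$. Likewise, $J_0v_0\to\mathcal R_N(1)$.

Using the observation itself as an estimator shows that $\mathcal R_N(\beta)\le1/\beta$. With probability tending to one as $N\to\infty$, the observation lies in $[N^{1/4},\sqrt N-N^{1/4}]$. On this event, Riemann sums show that the posterior variance tends uniformly to $1/\beta$. So $\mathcal R_N(\beta)\to1/\beta$, and likewise $\mathcal R_N(1)\to1$.

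The DiffCLF limit is therefore $1/\beta$. The soft-label limit is
$$\lim_{N\to\infty}\frac{\mathcal R_N(\beta)^2}{\mathcal R_N(\beta)-\mathcal R_N(1)}=\frac1{\beta(1-\beta)}=\frac1\beta+\frac1{1-\beta}. \qquad∎$$

### B.6 Proof of Proposition 3.6

**Step 1 (the general inequality).** Both losses are convex in the coefficients of $a$, with bounded derivatives. Their population Hessian at zero is $\mathcal I$. It is positive definite because each posterior has a positive density on $[0,L]$.

The mean drift is the linear functional with vector $g=\mathcal I_0e_1/v_0$. Put $x=\mathcal I^{-1}g$. The sandwich formula for M-estimators (van der Vaart, 1998, Theorem 5.23) and Proposition 3.1 give
$$V_{\rm clf}=g^\top x,\qquad V_{\rm soft}=V_{\rm clf}-x^\top\mathcal I_0x .$$
We have $e_1^\top\mathcal Ie_1=v$, $e_1^\top\mathcal I_0e_1=v_0$ and $g^\top e_1=1$. Two applications of Cauchy–Schwarz give
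$$1\le vV_{\rm clf},\qquad V_{\rm clf}^2=\frac{(x^\top\mathcal I_0e_1)^2}{v_0^2}\le\frac{x^\top\mathcal I_0x}{v_0}.$$
Therefore
$$V_{\rm clf}\ge\frac1v,\qquad V_{\rm soft}\le V_{\rm clf}(1-v_0V_{\rm clf})\le\frac1{4v_0}. \tag{9}$$

**Step 2 (the value of $v_0$).** The estimator $\hat u=\log(\|Y-X\|^2/2\tau)-\psi(d/2)$ has mean square error $\psi'(d/2)$. Hence $v_0\le\psi'(d/2)$.

Given $(X,Y)$, the level has the law of $\hat u+T_{d/2}+\psi(d/2)$ conditioned to lie in $[0,L]$. With probability tending to one, $\hat u\in[d^{-1/4},L-d^{-1/4}]$. Also,
$$\sqrt{d/2}\,\big(T_{d/2}+\psi(d/2)\big)\Rightarrow\mathcal N(0,1).$$
Variance is lower semicontinuous under weak convergence. On that event, the posterior variance is thus uniformly at least $(1-o(1))\,2/d$. So $v_0\sim2/d$, and $v_0$ depends only on $d$ and $L$. Claim 1 follows from (9).

**Step 3 (the gap $v-v_0$).** We have
$$v-v_0=\mathbb E\operatorname{Var}\big(\mathbb E[u\mid X,Y]\,\big|\,Y\big),\qquad \mathbb E[u\mid X,Y]=M_{d/2,L}\Big(\log\frac{\|Y-X\|^2}{2\tau}\Big).$$
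Let $D(Y)\ge0$ be any function of $Y$ and $\kappa$ any constant. Predict this conditional mean by $M_{d/2,L}(\kappa+\log(D(Y)/2\tau))$, extending $M_{d/2,L}$ to $-\infty$ by monotonicity. Lemma A.1 gives
$$v-v_0\le\mathbb E\min\Big(L,\ \Big|\kappa+\log\frac{D(Y)}{\|Y-X\|^2}\Big|\Big)^2. \tag{10}$$

For Claim 2, let $D$ be the squared distance to the subspace. If $k=0$, then $v=v_0$ and (9) gives the claim. Otherwise, the ratio in (10) has law $\mathrm{Beta}(c/2,k/2)$. Choosing $\kappa$ to center its logarithm gives
$$v-v_0\le\varepsilon:=\psi'(c/2)-\psi'(d/2)\sim\frac{2k}{cd}.$$
So $V_{\rm clf}\ge1/(v_0+\varepsilon)\sim c/2$. Maximizing $y(1-v_0y)$ over $y\ge1/(v_0+\varepsilon)$ gives
$$V_{\rm soft}\le\frac{\varepsilon'}{(v_0+\varepsilon')^2},\qquad\varepsilon'=\min(\varepsilon,v_0).$$
Since $k\le c$, we have $\varepsilon'\sim\varepsilon$. The bound is therefore asymptotic to $kc/(2d)$.

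For Claim 3, let $D$ be the squared distance to the support and take $\kappa=0$. Put $W=\sup_e\langle Z,e\rangle$ and $R=W^2/\|Z\|^2$. The set of directions $e$ is symmetric, so every support point $x'$ satisfies
$$\|Y-x'\|^2\ge t(\|Z\|^2-W^2).$$
The ratio in (10) thus lies in $[1-R,1]$. Considering $R\le1/2$ and $R>1/2$ separately shows that
$$\min(L,-\log(1-R))\le2\max(1,L)R.$$

The variable $R$ depends only on the direction of $Z$, so it is independent of $\|Z\|$. Hence $\mathbb ER^2=\mathbb EW^4/\mathbb E\|Z\|^4$. Since $W$ is 1-Lipschitz in $Z$, Gaussian concentration gives $\mathbb EW^4\le C(1+w)^4$. It follows that
$$v-v_0\le C_L(1+w)^4/d^2.$$

Since $V_{\rm soft}\ge0$, (9) implies $1/v\le V_{\rm clf}\le1/v_0$. Therefore
$$V_{\rm soft}\le\frac1{v_0}\Big(1-\frac{v_0}v\Big)\le\frac{v-v_0}{v_0^2}\le C_L'(1+w)^4 .$$
If $w^4=o(d)$, then $v\sim2/d$, and so $V_{\rm clf}\ge(1-o(1))\,d/2$. ∎
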